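\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{informal}[theorem]{Informal Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Te}{\mathcal{T}^{\varepsilon}}

\title{Limits of Recursive Tournament Rules in the Probabilistic Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recursive tournament rule repeatedly plays a random set of matches and eliminates the losers. Suppose that matches are independent and no team wins any match with probability above $1/2+\eps$. Ding and Weinberg showed that two recursive rules then limit the gain of a colluding pair to $\eps/3+2\eps^2/3$, which is optimal among Condorcet-consistent rules. They left open what recursive rules can guarantee against $k>2$ teams, and whether Randomized King of the Hill is also optimal against pairs.

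Among anonymous recursive rules whose rounds are matchings, we show that the best guarantee against $k$ teams is $(1+o(1))\tanh(\eps\ln k)$ as $k\to\infty$, uniformly in $\eps$. Randomized Death Match attains it. Randomized Single Elimination Bracket is asymptotically the worst rule in the class, at $(1+o(1))\tanh(\eps\log_2k)$. A lower bound of $\tanh(\frac7{11}\eps\ln k)-o(1)$ holds for every anonymous recursive rule that always selects from the top cycle. Under all of these rules, and for every $\eps>0$, a large enough coalition can thus raise its winning probability from nearly $0$ to nearly $1$.

We also prove that Randomized King of the Hill is optimal against pairs for every $\eps$.
\end{abstract}

\section{Introduction}
A tournament rule sees the results of the $\binom n2$ matches among $n$ teams and names a champion, possibly at random. It is \emph{Condorcet-consistent} if it always names an undefeated team when there is one. Every such rule can be manipulated by teams who share the prize and fix the matches among themselves~\cite{APT09,AK10}. One therefore asks how small the gain in their joint winning probability can be made. For pairs who know all results in advance, the answer is $1/3$~\cite{SSW17}.

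Ding and Weinberg~\cite{DW21} added uncertainty. In their model, matches are independent and each is won by either side with probability at most $1/2+\eps$. The optimal bound for pairs becomes $\eps/3+2\eps^2/3$. It is attained by Randomized Death Match (RDM), which repeatedly plays one random match, and by Randomized Single Elimination Bracket (RSEB). Their analysis treats both as \emph{recursive} rules, and relies on two further properties: the rules are anonymous, and every round is a matching.

They close with two questions about this framework. One, posed for deterministic tournaments, asks for the best guarantee of a recursive rule against $k>2$ teams. The other asks whether the bound for pairs also holds for Randomized King of the Hill (RKotH), whose rounds are stars.

\subsection{Our Results: Coalitions against Recursive Rules}
Our main result answers the first question asymptotically, at every level of uncertainty, for the class of rules to which the analysis of~\cite{DW21} applies. Throughout, $o(1)$ denotes a quantity that depends only on $k$ and vanishes as $k\to\infty$.

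\begin{informal}[See Theorem~\ref{thm:main}]
For every anonymous recursive rule whose rounds are matchings, the largest gain available to $k$ teams lies between $(1-o(1))\tanh(\eps\ln k)$ and $(1+o(1))\tanh(\eps\log_2k)$. RDM attains the first value and RSEB the second, both up to a factor $1\pm o(1)$.
\end{informal}

So as $\eps\to0$, these rules keep gains small against coalitions of size $e^{o(1/\eps)}$, and against no larger ones. For fixed $\eps>0$ the gain tends to $1$, although an unrestricted Condorcet-consistent rule can hold it to $2/3$ for all $k$~\cite{SWZZ20}. The theorem also separates RDM from RSEB, which tie against pairs. When $k$ is large and $\eps\ln k$ is small, RSEB is worse by a factor approaching $1/\ln2$.

Allowing a team to play several matches in one round does not remove the obstacle, provided that the champion must come from the top cycle. This covers RKotH.

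\begin{informal}[See Theorems~\ref{thm:forest} and~\ref{thm:warm}]
Under every anonymous, top-cycle consistent recursive rule, $k$ teams can gain $\tanh(\frac7{11}\eps\ln k)-o(1)$. When $\eps=1/2$, they can gain $1-\sqrt{8/(k+1)}$ under every anonymous recursive rule.
\end{informal}

Proposition~\ref{prop:examples} shows that the first of these bounds fails without recursion, and also without top-cycle consistency. Finally, we answer the second question of~\cite{DW21}.

\begin{informal}[See Theorem~\ref{thm:koth}]
For every $\eps\in[0,1/2]$, the largest gain available to a pair under RKotH is exactly $\eps/3+2\eps^2/3$.
\end{informal}

RKotH is cover-consistent~\cite{SWZZ20}: it never names a team $j$ if some team beats both $j$ and everyone whom $j$ beats. This stronger fairness property therefore costs nothing against pairs, at any $\eps$.

\subsection{Technical Highlights}
The hard instance for $\eps<1/2$ has three types of teams. Half of the teams are outsiders. The coalition consists mostly of teams slightly weaker than the outsiders, plus a small minority of slightly stronger ones. Under honest play the minority hardly matters, and the coalition's share of the field shrinks. If the weak members throw their matches to the strong ones, the minority soon fills nearly all of the coalition's places, and its share grows.

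In a bracket, the log-odds of the coalition move by about $2\eps$ for each match that the champion must play. With $D$ such matches, the gap between the two scenarios is about $\tanh(\eps D)$. Section~\ref{sec:framework} proves a lower bound of this form for arbitrary brackets. It also shows that anonymity and recursion force $\Ex D\ge\ln n$ on $n$ teams.

For RKotH, the survivors of a round depend on which colluder advances. We couple the two possibilities, and use that their lists of pivots can diverge only before the surviving colluder is itself drawn as a pivot.

\subsection{Further Related Work}
For $k>2$ the closest work concerns deterministic tournaments. Schneider, Schvartzman and Weinberg~\cite{SSW17} prove a lower bound of $\frac{k-1}{2k-1}$ for all Condorcet-consistent rules. Schvartzman, Weinberg, Zlatin and Zuo~\cite{SWZZ20} show that the optimum exceeds $1/2$ for large $k$ and is always at most $2/3$. They also introduce RKotH and prove the case $\eps=1/2$ of Theorem~\ref{thm:koth}. Dinev and Weinberg~\cite{DiW23} show that three teams gain exactly $31/60$ under RDM, and Mik\v{s}an\'ik, Schvartzman and Soukup~\cite{MSS24} give a rule achieving $1/2$. Ding, Li and Wang~\cite{DLW26} prove that RDM is optimal against pairs in a multiplicative sense. The complexity of coalitional manipulation in a given probabilistic bracket is studied in~\cite{CMZ24}.

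Several ingredients have precedents. Tournaments made of a few blocks were used to show that random brackets select poor winners~\cite{FPS11,Hul19}. Ben-Naim and Hengartner~\cite{BH} observed that sequential and parallel elimination amplify skill at different rates, which is the source of the gap between $\ln k$ and $\log_2k$. Theorem~\ref{thm:forest} uses the replicator equation~\cite{TJ78} and the differential equation method~\cite{Kur70}. The instance in Section~\ref{sec:warm} is the ``superman and kryptonite'' tournament of~\cite{SSW17}. The induction for RKotH follows the first-round analysis of~\cite{DW21}.

\subsection{Roadmap}
Section~\ref{sec:prelim} gives definitions, and Section~\ref{sec:warm} treats deterministic tournaments. Section~\ref{sec:framework} proves the lower bound for brackets, and Section~\ref{sec:main} proves the main result. Section~\ref{sec:beyond} covers rounds that are not matchings. Supporting calculations are in Appendix~\ref{app}.

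\section{Preliminaries}\label{sec:prelim}
\subsection{Probabilistic Tournaments}
We follow the notation of~\cite{DW21}, and write $p:=1/2+\eps$ and $q:=1/2-\eps$.

\begin{definition}[Tournaments and Rules]
In a \emph{probabilistic tournament} $T$, team $i$ beats team $j$ with probability $p_{ij}=1-p_{ji}$, independently across matches. $\Te$ is the set of such tournaments, on any number of teams, with all $p_{ij}\in[q,p]$. A \emph{rule} $r$ maps the results to a distribution over teams. We write $r_S(T)$ for the probability, over both $T$ and $r$, that the champion lies in $S$.
\end{definition}

A rule is \emph{anonymous} if it commutes with relabeling the teams. It is \emph{top-cycle consistent} if the champion always lies in the top cycle, the smallest nonempty set of teams who beat everyone outside it.

\begin{definition}[Manipulability]
$T$ and $T'$ are \emph{$S$-adjacent} if they differ only on matches between two teams of $S$. We let $\alpha_k^r(\Te)$ be the supremum of $r_S(T')-r_S(T)$ over $T\in\Te$, sets $S$ with $|S|\le k$, and $S$-adjacent $T'$.
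\end{definition}

Note that $T'$ need not lie in $\Te$, and that $\alpha_k^r(\Te)$ is nondecreasing in $k$ and $\eps$. The following facts are needed only for Theorem~\ref{thm:koth}.

\begin{theorem}[{\cite[Proposition 2.1 and Lemma 6.1]{DW21}}]\label{thm:DW}
For every rule $r$, the value $\alpha_k^r(\Te)$ is unchanged if $T$ is restricted to have all $p_{ij}\in\{q,p\}$. If $r$ is Condorcet-consistent, then $\alpha_2^r(\Te)\ge\eps/3+2\eps^2/3$.
\end{theorem}

\subsection{Recursive Tournament Rules}
\begin{definition}[Recursive Rule~\cite{DW21}]
An \emph{elimination rule} $E$ assigns to each $N\ge2$ a distribution over sets $M$ of between $1$ and $N-1$ matches among $N$ teams. While $N\ge2$ teams remain, the \emph{recursive rule} $r^E$ draws $M$ from $E(N)$ and eliminates every team that loses a match of $M$. We call the rule \emph{matching} if $M$ is always a matching, and \emph{acyclic} if $M$ is always a forest.
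\end{definition}

In RDM, $M$ is one uniformly random match. In RSEB, the field is padded to the next power of two with dummies, and $M$ consists of the matches between real teams in a uniformly random perfect matching. In RKotH, a uniformly random \emph{pivot} plays everyone else.

Recursive rules are Condorcet-consistent. They never play a match twice, so we may draw each result at the moment the match is played.

\begin{lemma}\label{lem:sym}
If $r^E$ is anonymous, then applying a uniformly random relabeling to $M$ in every round does not change $r^E$. If $r^E$ is top-cycle consistent, then it is acyclic.
\end{lemma}

The proof is in Appendix~\ref{app:sym}. From now on, each round of an anonymous rule first draws an unlabeled graph and then places the teams on its vertices uniformly at random.

\section{Warmup: Deterministic Tournaments}\label{sec:warm}
\begin{theorem}\label{thm:warm}
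Every anonymous recursive rule $r$ has $\alpha_k^r(\mathcal T^{1/2})\ge1-\sqrt{8/(k+1)}$.
\end{theorem}

For $k\ge72$ this exceeds $2/3$, so by~\cite{SWZZ20} no such rule is optimal among Condorcet-consistent rules.

\begin{proof}
Take $n=k+1$ teams and let $S$ contain all but one team $w$. In $T$, team $w$ beats everyone except one team $z$, and $z$ loses to everyone except $w$. The coalition can make $z$ undefeated and win surely. In $T$, it wins only if $z$ plays $w$ in the first round in which $z$ plays at all. Let $N_z$ be the number of teams at the start of that round, with $N_z=\infty$ if there is no such round.

Suppose that $z$ has not yet played, $N$ teams remain, and the next graph has $e$ edges and $h$ non-isolated vertices. Given that $z$ plays, it plays $w$ with probability $\frac{2e}{h(N-1)}$. This is at most $h/N$ because $2e\le h(h-1)$, and at most $2/h$ because $e\le N-1$. Hence it is at most $\sqrt{2/N}$, and $r_S(T)\le\Ex\sqrt{2/N_z}$.

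In such a round $z$ is idle with probability $(N-h)/N$, and at least $N-h$ teams survive. So $\mathbf 1[z\text{ has not played}]/N$ is a nonnegative supermartingale starting at $1/n$. The maximal inequality gives $\Pr[N_z\le m]\le m/n$ for all $m$. Therefore
\[r_S(T)\le\frac1n\sum_{m=1}^n\sqrt{2/m}\le\sqrt{8/n}.\qedhere\]
\end{proof}

\section{Key Framework: Brackets and the Champion's Depth}\label{sec:framework}
A \emph{bracket} is a rooted binary tree with the teams at its leaves. At each internal node, the winners at its two children play. A \emph{random bracket} is a distribution over brackets, independent of all results.

\begin{definition}[Champion's Depth]
Walk down from a node $v$, choosing a uniformly random child at each step. Let $D_v$ be the number of steps taken to reach a leaf, and let $D$ be this number for the root.
\end{definition}

Equivalently, $D$ is the number of matches played by the champion when all matches are fair.

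For a matching rule, the sequence of field sizes $n=N_0>N_1>\dots>1$ does not depend on the results. We call it the \emph{schedule}. Given the schedule, an anonymous matching rule is a random bracket with uniformly random seeding. Put
\[y_i:=\frac{N_{i-1}-N_i}{N_i}\in(0,1],\qquad \mu:=\sum_iy_i.\]

\begin{lemma}\label{lem:depth}
For an anonymous matching rule, given the schedule, $D$ is a sum of independent Bernoulli variables with means $y_i$. Moreover, $\ln n\le\mu\le\log_2n$.
\end{lemma}
\begin{proof}
Let all matches be fair and condition on the first $i$ rounds. By symmetry the champion is uniform among the $N_i$ survivors, independently of the set of later rounds in which the champion plays. A fraction $y_i$ of these survivors played in round $i$. This proves the first claim. The second follows from $\prod_i(1+y_i)=n$ and $\ln(1+y)\le y\le\log_2(1+y)$ on $[0,1]$.
\end{proof}

For RDM, $\mu=\sum_{j<n}1/j\le1+\ln n$. For RSEB with $n$ a power of two, $\mu=\log_2n$. The next theorem needs neither anonymity nor recursion.

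\begin{theorem}\label{thm:bracket}
If $r$ is played as a random bracket on $n$ teams, then for all $\eps\in[0,1/2]$ and $s\in(0,1/2]$,
\[\alpha_n^r(\Te)\ge\Ex\Big[\tanh(\eps D)-\eps\Big(\frac2s+4sD\Big)e^{2\eps D}\Big].\]
\end{theorem}
\begin{proof}
Independently give each team type $A$, $B$ or $C$, with probabilities $s$, $1/2-s$ and $1/2$. Let $S$ be the teams of types $A$ and $B$. In $T$, type $A$ beats $C$ with probability $p$, type $C$ beats $B$ with probability $p$, and all other matches are fair. In $T'$, the only change is that $A$ always beats $B$. It suffices to bound the gain averaged over the types, for each fixed bracket.

Let $(a,b,c)$ be the distribution of the type of the winner at a node. Subscripts $1,2$ refer to its children, and a bar denotes their average. The two children are independent, so
\begin{align*}
a&=\bar a+\eps(a_1c_2+a_2c_1)+\lambda(a_1b_2+a_2b_1),\\
b&=\bar b-\eps(b_1c_2+b_2c_1)-\lambda(a_1b_2+a_2b_1),\\
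c&=\bar c+\eps\big(c_1(b_2-a_2)+c_2(b_1-a_1)\big),
\end{align*}
where $\lambda=0$ in $T$ and $\lambda=1/2$ in $T'$. In $T$ we have $a\le(1+2\eps)\bar a$. In $T'$ we have $a\ge s$ at every node, and hence $b\le(1-s)\bar b$. By induction,
\begin{equation}\label{eq:minor}
a_v\le s\,\Ex(1+2\eps)^{D_v}\ \text{ in }T,\qquad b_v\le\tfrac12\,\Ex(1-s)^{D_v}\ \text{ in }T'.
\end{equation}

Put $(z,w):=(2c-1,a)$ in $T$, and $(z,w):=(1-2c,b)$ in $T'$. The gain is the average of the two values of $z$ at the root. Let $g(z):=z+\eps(1-z^2)$. In both tournaments, the equation for $c$ becomes
\[z=\bar z+\eps(1-z_1z_2)-4\eps(c_1w_2+c_2w_1)\ \ge\ g(\bar z)-8\eps\bar w.\]
On $[-1,1]$, the function $g$ is concave, nondecreasing and $(1+2\eps)$-Lipschitz.

Let $F_v:=\Ex\tanh(\eps D_v)$. Concavity of $\tanh$ gives $\tanh(x+\eps)\le g(\tanh x)$ for $x\ge0$, so $F\le g(\bar F)$ by Jensen's inequality. The deficit $\xi:=\max(F-z,0)$ therefore vanishes at the leaves and satisfies
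\[\xi\le(1+2\eps)\bar\xi+8\eps\bar w.\]
Unrolling this along the walk $v_0,\dots,v_D$ from the root gives
\[\xi_{v_0}\le8\eps\,\Ex\sum_{j<D}(1+2\eps)^jw_{v_{j+1}}.\]
Given the walk up to $v_{j+1}$, its remaining length $D-j-1$ is distributed as $D_{v_{j+1}}$. So~\eqref{eq:minor} bounds the right side by $8\eps s\,\Ex[De^{2\eps D}]$ in $T$, and by $(4\eps/s)\,\Ex e^{2\eps D}$ in $T'$. Averaging the two bounds proves the theorem.
\end{proof}

\section{Optimal Bounds for Matching Elimination Rules}\label{sec:main}
\begin{theorem}\label{thm:main}
For every anonymous matching recursive rule $r$ and every $\eps\in[0,1/2]$,
\[(1-o(1))\tanh(\eps\ln k)\ \le\ \alpha_k^r(\Te)\ \le\ (1+o(1))\tanh(\eps\log_2k).\]
Moreover, $\alpha_k^{\mathrm{RDM}}(\Te)\le(1+o(1))\tanh(\eps\ln k)$ and $\alpha_k^{\mathrm{RSEB}}(\Te)\ge(1-o(1))\tanh(\eps\log_2k)$. All $o(1)$ terms depend only on $k$.
\end{theorem}

The lower bounds will follow from Section~\ref{sec:framework}. The upper bounds must hold for fields of any size, so we treat late and early rounds separately.

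\subsection{Upper Bounding Gains from Late and Early Rounds}
For $\lambda\ge1$, let $\varphi_\lambda(x):=\lambda x/(\lambda x+1-x)$. This map multiplies the odds of $x$ by $\lambda$. It is increasing and concave on $[0,1]$, and $\varphi_\lambda\circ\varphi_{\lambda'}=\varphi_{\lambda\lambda'}$.

\begin{lemma}\label{lem:late}
Let $\eps<1/4$. Fix an anonymous matching rule and a schedule, and put $\Lambda:=\exp\big(\frac{2\eps(\mu+2)}{1-4\eps}\big)$. Let $S$ contain a fraction $x$ of the teams, and suppose $p_{ij}\in[q,p]$ whenever $i\in S$ and $j\notin S$. Then $S$ wins with probability between $1-\varphi_\Lambda(1-x)$ and $\varphi_\Lambda(x)$. In particular, $S$ gains at most $\tanh\big(\frac{\eps(\mu+2)}{1-4\eps}\big)$ by manipulating.
\end{lemma}
\begin{proof}
Consider a round from $N$ to $N'$ teams with parameter $y$, in which the share of $S$ moves from $x$ to $x'$. The expected number of matches between $S$ and its complement is $2(N-N')x(1-x)\frac N{N-1}$. If they were all fair, we would have $\Ex x'=x$. So with $\gamma:=2\eps y\frac N{N-1}\le4\eps$,
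\[\Ex x'\le x+\gamma x(1-x)\le\varphi_{1/(1-\gamma)}(x).\]
By backward induction and Jensen's inequality, $S$ wins with probability at most $\varphi_\lambda(x)$, where $\lambda=\prod(1-\gamma)^{-1}$ over all rounds.

Since $\frac y{N-1}\le2(\frac1{N'}-\frac1N)$, we have $\sum\gamma\le2\eps(\mu+2)$, and hence $\lambda\le\Lambda$. The same argument applies to the complement of $S$. The gain is thus at most
\[\varphi_\Lambda(x)+\varphi_\Lambda(1-x)-1\le2\varphi_\Lambda(1/2)-1=\tanh(\tfrac12\ln\Lambda).\qedhere\]
\end{proof}

\begin{lemma}\label{lem:early}
Fix an anonymous matching rule and a schedule. Let $T\in\Te$ and $|S|\le k$, and consider a round from $N\ge k$ to $N'$ teams. Suppose that all later rounds are played according to $T$. Then manipulating this round gains $S$ at most
\[8\eps k^2(N-N')\,N^{3\eps-3}\log_2N.\]
\end{lemma}
\begin{proof}
In expectation, at most $(N-N')k^2/N^2$ matches of the round lie inside $S$. Manipulating one of them replaces a survivor $u\in S$ by some $v\in S$. We make these replacements one at a time.

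Run the remaining bracket twice, with $u$ and $v$ in the same leaf and all other teams in the same positions. Let $d$ be the depth of that leaf, and use identical results off its path to the root. At each of the $d$ nodes on the path, draw one uniform number in $[0,1]$ for both runs. The team arriving along the path wins if this number is below its winning probability.

If some number exceeds $p$, the runs agree from then on. If all are below $q$, then $S$ wins both runs. So the replacement changes the winning probability of $S$ by at most $\Ex[p^d-q^d]$.

The leaf is uniform among $N'$ leaves, whereas the champion's walk reaches it with probability $2^{-d}$. Apply Lemma~\ref{lem:depth} to the remaining schedule, whose parameter is some $\mu'\le\log_2N$:
\[\Ex[p^d-q^d]=\frac{\Ex[(2p)^D-(2q)^D]}{N'}=\frac{\prod_j(1+2\eps y_j)-\prod_j(1-2\eps y_j)}{N'}\le\frac{4\eps\mu'e^{2\eps\mu'}}{N'}.\]
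Finally, $N'\ge N/2$ and $e^{2\eps\mu'}\le N^{3\eps}$.
\end{proof}

\subsection{RDM and RSEB}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
It suffices to treat $\eps\ln k\le t$ for each fixed $t$. Indeed, if $\eps\ln k>t$, monotonicity in $\eps$ then gives $(1-o(1))\tanh t\le\alpha_k^r(\Te)\le1$, and we may let $t$ grow slowly with $k$. Constants below may depend on $t$. In this range $\tanh(\eps\ln k)=\Omega(\eps\ln k)$, and $\eps\le1/8$ once $k$ is large.

\medskip\noindent\textbf{Lower bounds.} Apply Theorem~\ref{thm:bracket} with $n=k$ and $s=(\ln k)^{-1/2}$. Given the schedule, Lemma~\ref{lem:depth} gives $\mathrm{Var}(D)\le\mu=O(\ln k)$ and
\[\Ex e^{4\eps D}\le\exp\big(\mu(e^{4\eps}-1)\big)=O(1).\]
By Cauchy--Schwarz, $\Ex[De^{2\eps D}]=O(\ln k)$. Since $\tanh$ is $1$-Lipschitz, the expectation in Theorem~\ref{thm:bracket}, given the schedule, is at least $\tanh(\eps\mu)-O(\eps\sqrt{\ln k})$. The general bound follows because $\mu\ge\ln k$. For RSEB, take $n$ to be the largest power of two not exceeding $k$, so that $\mu\ge\log_2k-1$.

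\medskip\noindent\textbf{Upper bounds.} Fix $S$, $T$, $T'$ and the schedule. Let $m:=\lceil k\ln k\rceil$, and call a round \emph{early} if it starts with more than $m$ teams. Switch the early rounds from $T$ to $T'$ one at a time, starting with the first. Then switch all remaining rounds at once.

The function $x^{3\eps-3}\log_2x$ is decreasing on $[2,\infty)$, and every early round ends with at least $m/2$ teams. By Lemma~\ref{lem:early}, the early switches together gain at most
\[8\eps k^2\int_{m/2}^\infty x^{3\eps-3}\log_2x\,dx=O(\eps k^2m^{3\eps-2}\ln m)=O(\eps/\ln k).\]
By Lemma~\ref{lem:late}, the last switch gains at most $\tanh\big(\frac{\eps(\mu+2)}{1-4\eps}\big)$, where $\mu$ now refers to a schedule on at most $m$ teams. In general $\mu\le\log_2m=(1+o(1))\log_2k$. For RDM, $\mu\le1+\ln m=(1+o(1))\ln k$. Both upper bounds follow, since $\tanh(\lambda x)\le\lambda\tanh x$ for $\lambda\ge1$ and $x\ge0$.
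\end{proof}

\section{Beyond Matching Elimination Rules}\label{sec:beyond}
\subsection{Coalitions: Top-Cycle Consistent Rules}
\begin{theorem}\label{thm:forest}
Let $r$ be an anonymous recursive rule that is acyclic, as is the case whenever $r$ is top-cycle consistent. Then for all $\eps\in[0,1/2]$,
\[\alpha_k^r(\Te)\ge\tanh\big(\tfrac7{11}\eps\ln k\big)-o(1),\]
where the $o(1)$ term depends only on $k$.
\end{theorem}

Field sizes now depend on the results, so there is no bracket to analyze. We instead follow the shares of the three types. The next lemma describes one round, and is proved in Appendix~\ref{app:round}.

\begin{lemma}\label{lem:round}
Suppose there are three types, and type $i$ beats type $j$ with probability $1/2+P_{ij}$, where $P$ is antisymmetric and $|P_{ij}|\le\eta\le1/4$. Place $N\ge2$ teams with type shares $x$ uniformly on a forest with degrees $d_v$ and $h$ non-isolated vertices, and play its edges. Let $N'$ and $x'$ be the number and type shares of the survivors. Put
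\[Y:=\sum_v2^{-d_v},\qquad\theta:=\frac1Y\sum_vd_v2^{1-d_v},\qquad\zeta:=\frac{N'}Y-1,\qquad\rho:=\frac h{N^2}+\frac{\eta^2h}N.\]
Then, with absolute implied constants:
\begin{itemize}
\item[(i)] $\frac{14}{11}\ln(N/Y)\le\theta\le4h/N$.
\item[(ii)] $\Ex[x_i'-x_i]=\theta x_i(Px)_i+O(\rho)$ and $\Ex\zeta=O(\rho)$.
\item[(iii)] $\Ex(x_i'-x_i)^2=O(\rho)$ and $\Ex\zeta^2=O(\rho)$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:forest}]
Fix $t,\gamma>0$ and let $\eps=t/\ln k$. We show that the gain is at least $\tanh(7t/11)-O(\gamma)$ once $k$ is large in terms of $t$ and $\gamma$. Monotonicity in $\eps$, applied to a finite grid of values of $t$, then gives the theorem.

We will choose constants $s\le1/4$, $K\ge1$ and $m$, in that order. Take $k$ teams, with shares $(s,1/2-s,1/2)$ of the types $A,B,C$ up to rounding. Let $S$ consist of types $A$ and $B$. Let $P=\eps Q$, where $Q_{AC}=Q_{CB}=1$, with $Q_{AB}=0$ in $T$ and $Q_{AB}=K$ in $T'$. So we may take $\eta=K\eps$. The first two steps apply to each tournament separately, and their sums range over the rounds that start with more than $m$ teams.

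\medskip\noindent\textbf{Step One: elapsed time.} A team that plays is eliminated with probability at least $1/4$, so $h\le4\Ex[N-N']$ in each round. Always $\sum(N-N')/N=O(\ln k)$ and $\sum(N-N')/N^2\le2/m$. Hence $\Theta:=\sum\theta$ satisfies $\Ex\Theta\le C_0\ln k$ for an absolute constant $C_0$, and
\[\Ex\sum\rho=O(\beta),\qquad\text{where }\beta:=\frac1m+\frac{K^2t^2}{\ln k}.\]
By Markov's inequality, $\eps\Theta\le\tau^*:=C_0t/\gamma$ with probability at least $1-\gamma$.

By (ii) and (iii), $\sum\zeta$ is a martingale with second moment $O(\beta)$, plus a drift of expected absolute value $O(\beta)$. So with probability $1-O(\beta)$, both $|\sum\zeta|\le1$ and $\sum\zeta^2\le1/4$. In that event $\ln(1+\zeta)\ge\zeta-\zeta^2$ in every round, and (i) gives
\[\tfrac{11}{14}\Theta\ge\sum\ln(N/N')+\sum\ln(1+\zeta)\ge\ln(k/m)-2.\]

\medskip\noindent\textbf{Step Two: the limiting flow.} Let $x(\tau)$ solve $\dot x_i=x_i(Qx)_i$ from $x(0)=(s,1/2-s,1/2)$. By (ii), the actual shares follow Euler's method for this equation, with steps $\eps\theta\le4\eps$, up to an accumulated error. By (ii), (iii) and Doob's inequality, the largest accumulated error has expectation $O(\sqrt\beta+\beta)$. The vector field is $O(K)$-Lipschitz on the simplex. By Gronwall's inequality, when $\eps\Theta\le\tau^*$ the final shares differ from $x(\eps\Theta)$ by at most
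\[C_1\cdot(\text{largest accumulated error}+\eps+1/k),\]
where $C_1$ depends only on $K$ and $\tau^*$.

\medskip\noindent\textbf{Step Three: estimating the flow.} Write $x=(a,b,c)$ and $\psi=\ln\frac c{1-c}$. Then $\psi(0)=0$ and
\[\dot a=a(c+Q_{AB}b),\qquad\dot b=-b(c+Q_{AB}a),\qquad\dot\psi=\frac{b-a}{a+b}.\]
In $T$ we have $a\le se^\tau$ and $b\ge e^{-\tau}/4$. So $\dot\psi\ge1-8se^{2\tau}$, and $\psi(\tau)\ge\tau-4se^{2\tau}$. In $T'$ we have $a\ge s$ and $b\le e^{-Ks\tau}/2$. So $\dot\psi\le-1+e^{-Ks\tau}/s$, and $\psi(\tau)\le-\tau+1/(Ks^2)$. Choose $s$, and then $K$, so that $4se^{2\tau^*}\le\gamma$ and $1/(Ks^2)\le\gamma$.

\medskip\noindent\textbf{Step Four: the last rounds.} Once at most $m$ teams remain, the results among them are within total variation distance $\eta m^2$ of fair coins. By anonymity, type $C$ then wins with probability within $\eta m^2$ of its share.

Take $m$ large, and then $k$ large, and let $\sigma(\tau):=1/(1+e^{-\tau})$. Combining the four steps, type $C$ wins with probability at least $\sigma(14t/11)-O(\gamma)$ in $T$, and at most $\sigma(-14t/11)+O(\gamma)$ in $T'$. The difference is $\tanh(7t/11)-O(\gamma)$.
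\end{proof}

Two examples, analyzed in Appendix~\ref{app:examples}, mark the limits of this theorem. In Randomized Voting Caterpillar (RVC)~\cite{SSW17}, the teams arrive in uniformly random order and each arrival plays the current winner. It is anonymous and top-cycle consistent, but not recursive.

\begin{proposition}\label{prop:examples}
For all $k$ and all $\eps<1/2$, we have $\alpha_k^{\mathrm{RVC}}(\Te)\le8\eps/(1-4\eps^2)$. For each $\eps\in(0,1/8]$ there is an anonymous recursive rule $r$, depending on $\eps$, with $\alpha_k^r(\Te)=O(\eps\ln(1/\eps))$ for all $k$.
\end{proposition}

\subsection{Pairs: Randomized King of the Hill}
\begin{theorem}\label{thm:koth}
For all $\eps\in[0,1/2]$, we have $\alpha_2^{\mathrm{RKotH}}(\Te)=\eps/3+2\eps^2/3$.
\end{theorem}

The proof uses a numerical lemma, proved in Appendix~\ref{app:num}. For $\ell\ge1$, let $\ell':=\ell-1$ if $\ell\le2$, and $\ell':=\ell$ otherwise. For $\eps>0$, define
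\[h_\ell:=\frac{p^\ell-q^\ell}{p-q},\quad U_\ell:=\sum_{j=0}^{\ell-1}\frac{\ell-j}{\ell+1}\Big(\frac34\Big)^j,\quad V_\ell:=U_\ell-\frac\ell2\Big(\frac34\Big)^{\ell-1},\quad B_\ell:=\frac{2+\ell-pq\ell'}3.\]

\begin{lemma}\label{lem:num}
For all $\ell\ge1$ and $\eps\in(0,1/2]$, we have $h_\ell+V_\ell\le B_\ell$ and $U_\ell\le B_\ell+1/3$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:koth}]
By Theorem~\ref{thm:DW}, only the upper bound is needed, and we may assume that all $p_{ij}\in\{q,p\}$. Let $S=\{u,v\}$ and $\delta:=2\eps=p-q=p^2-q^2$. Fix the results within the set $R$ of other teams. Let $\Gamma(R)$ be the winning probability of $S$ if $v$ beats $u$, minus its winning probability if $u$ beats $v$.

Manipulation changes $p_{uv}$ by at most $p$, and $p\delta/3=\eps/3+2\eps^2/3$. As the names $u$ and $v$ can be exchanged, it suffices to prove $\Gamma(R)\le\delta/3$. We use induction on $|R|$. Let $L:=\{w\in R:p_{uw}\ne p_{vw}\}$ and $\ell:=|L|$. If $\ell=0$, then $\Gamma(R)=0$ by anonymity, so assume $\ell\ge1$.

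\medskip\noindent\textbf{Step One: the first pivot.} Let $R_w$ be the set of teams in $R$ that beat $w$. If the first pivot is $w\in R$, the $(u,v)$ match matters only when both colluders beat $w$. If the first pivot is $u$, then having $v$ beat $u$ adds
\[\Phi(u,v):=\Pr[R_u\ne\emptyset\text{ and }v\text{ wins RKotH on }R_u\cup\{v\}]\]
to the winning probability of $S$. The case of pivot $v$ is symmetric. With $\Delta:=\Phi(u,v)-\Phi(v,u)$,
\[(|R|+2)\,\Gamma(R)=\Delta+\sum_{w\in R}p_{uw}p_{vw}\,\Gamma(R_w).\]
By induction $\Gamma(R_w)\le\delta/3$, and $\Gamma(R_w)=0$ unless $R_w$ meets $L$. At most $\ell'$ teams $w\in L$ have this property, and each has $p_{uw}p_{vw}=pq$.

Let $\kappa$ be the probability that some team in $R\setminus L$ beats both colluders. Then
\[\kappa\le\sum_{w\in R\setminus L}(1-p_{uw})^2\le\sum_{w\in R\setminus L}(1-p_{uw}p_{vw}).\]
Substituting these bounds, the induction is complete once we show
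\begin{equation}\label{eq:goal}
\Delta\le\delta\,(B_\ell+\kappa/3).
\end{equation}

\medskip\noindent\textbf{Step Two: a coupling.} RKotH is equivalent to scanning the teams in uniformly random order and making a team a pivot if it beats all earlier pivots. The last pivot wins.

To compute $\Phi(u,v)$, order $R\cup\{\star\}$ uniformly, where $\star$ marks the position of $v$. Call $w\in R$ \emph{idle} if it loses to $u$, \emph{active} if it beats $u$ but not $v$, and \emph{fatal} if it beats both. Scan $R$, keeping a list that is initially empty:
\begin{itemize}
\item A team is \emph{examined} if it beats everyone on the list.
\item An examined active team joins the list if it precedes $\star$.
\item An examined fatal team stops the run.
\end{itemize}
The run \emph{succeeds} if it is never stopped and some team is active. This is exactly the event defining $\Phi(u,v)$. Call this run 1, and let run 2 be the same process with $u$ and $v$ exchanged.

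Use the same order in both runs. A team outside $L$ has the same class distribution in both, so give it the same class. A team in $L$ is idle, active and fatal with probabilities $(q,p^2,pq)$ in one run, and $(p,q^2,pq)$ in the other. Give it one of four joint classes: idle in both with probability $q$, active in both with probability $q^2$, fatal in both with probability $pq$, and \emph{split} with probability $\delta$. A split team is active in one run and idle in the other.

Let $X_1,\dots,X_\ell$ be the joint classes of the teams of $L$ in the order in which run 2 examines them, padded with fresh draws if necessary. Whether a team is examined depends only on the order and the classes of earlier teams. So the $X_j$ are i.i.d., and are independent of the order and of the classes in $R\setminus L$.

\medskip\noindent\textbf{Step Three: bounding $\Delta$.} We bound the probability that run 1 succeeds and run 2 fails.

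Suppose first that run 2 is never stopped, but has no active team. Then it examines everyone, so no team in $R\setminus L$ is fatal and every $X_j$ is idle or split. At least one is split, because run 1 has an active team. This has probability at most $(1-\kappa)(p^\ell-q^\ell)$.

Otherwise run 2 is stopped by a team that run 1 does not examine. The two lists must have diverged, so run 2 earlier examined a split team preceding $\star$. Let $X_{j+1}$ be the first split class. Three independent events then occur:
\begin{itemize}
\item $X_1,\dots,X_j$ are neither fatal nor split, and $X_{j+1}$ is split. This has probability $(q+q^2)^j\delta$.
\item At least $j+1$ teams of $L$ precede $\star$. This has probability $\frac{\ell-j}{\ell+1}$.
\item One of $X_{j+2},\dots,X_\ell$ is fatal, or some team in $R\setminus L$ is fatal. This has probability $1-(1-\kappa)(1-pq)^{\ell-1-j}$.
\end{itemize}
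Sum over $j$, using $q+q^2\le3/4\le1-pq$, and add the first case. We obtain
\[\Delta/\delta\le(1-\kappa)(h_\ell+V_\ell)+\kappa U_\ell.\]
Lemma~\ref{lem:num} now gives~\eqref{eq:goal}.
\end{proof}

\section{Conclusion and Open Problems}
RDM, RSEB and RKotH are all optimal against pairs at every $\eps$, and all three lose a constant amount of winning probability to coalitions of size $e^{O(1/\eps)}$. No anonymous, top-cycle consistent recursive rule avoids this. Among anonymous matching rules, RDM is asymptotically the most resistant.

Our tight bounds are asymptotic in $k$. They give neither the exact optimum for a fixed $k\ge3$, nor the rate at which the gain approaches $1$ for fixed $\eps$. For acyclic rules, the best constant in Theorem~\ref{thm:forest} lies between $7/11$ and $1$, and we do not know its value. Finally, if rounds may contain cycles, can an anonymous recursive rule hold every coalition to a gain of $O(\eps)$?

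\appendix
\section{Omitted Proofs}\label{app}
\subsection{Proof of Lemma~\ref{lem:sym}}\label{app:sym}
Let $r=r^E$. For a deterministic tournament $T$, write $T|_M$ for the tournament on the survivors of $M$. For any permutation $\sigma$, anonymity gives
\[r(T)=\sigma^{-1}r(\sigma T)=\Ex_M\big[\sigma^{-1}r((\sigma T)|_M)\big]=\Ex_M\big[r(T|_{\sigma^{-1}M})\big].\]
Averaging over $\sigma$ shows that $r$ satisfies the recursion of the relabeled rule. The two rules agree by induction on the number of teams.

Now suppose that, with positive probability, $M$ contains a given cycle. Orient that cycle cyclically, and let its teams beat all others. These teams form the top cycle, and with positive probability all of them are eliminated in the first round. \qed

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}
Let $W:=\sum_vd_v2^{1-d_v}\le h$. The average degree is below $2$, so $Y\ge N/4$ by convexity, and $\theta\le4h/N$. For every integer $d\ge1$,
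\[d2^{1-d}-\tfrac{14}{11}(1-2^{-d})\ge\tfrac4{11}(2-d).\]
For $d=1,\dots,5$ the left side equals $\frac4{11},\frac1{22},-\frac4{11},-\frac{61}{88},-\frac{81}{88}$, and for $d\ge6$ it is at least $-\frac{14}{11}$. In a forest, $2-d_v$ has nonnegative sum over the non-isolated vertices. Hence $W\ge\frac{14}{11}(N-Y)$, and $\theta\ge\frac{14}{11}(N/Y-1)\ge\frac{14}{11}\ln(N/Y)$. This proves (i).

Let $i(v)$ be the type placed at $v$. Given the placement, a non-isolated vertex $v$ survives with probability
\[\prod_{u\sim v}\big(\tfrac12+P_{i(v)i(u)}\big)=2^{-d_v}+2^{1-d_v}\sum_{u\sim v}P_{i(v)i(u)}+O(\eta^2)=2^{-d_v}+O(\eta).\]
The constants are absolute because $\binom d2(3/4)^{d-2}$ and $d2^{1-d}$ are bounded. Since $P_{ii}=0$, for $u\ne v$ we have $\Ex[\mathbf 1[i(v)=i]\,P_{i\,i(u)}]=\frac N{N-1}x_i(Px)_i$. So the number $N_i'$ of survivors of type $i$ satisfies
\[\Ex N_i'=x_iY+Wx_i(Px)_i+O(N\rho).\]

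Next, split $N_i'-x_iY$ into three terms:
\begin{itemize}
\item The deviation of $N_i'$ from its mean given the placement. Survival events are mutually exclusive for adjacent vertices and independent for non-adjacent ones, so this term has second moment at most $h$.
\item The sum $\sum_v(2^{-d_v}-1)(\mathbf 1[i(v)=i]-x_i)$. It has $h$ nonzero coefficients, all in $[-1,0]$, and the indicators are negatively correlated. So its second moment is at most $h$.
\item A remainder that is always $O(\eta h)$.
\end{itemize}
Thus $\xi_i:=N_i'/Y-x_i$ satisfies $\Ex\xi_i=\theta x_i(Px)_i+O(\rho)$ and $\Ex\xi_i^2=O(\rho)$. The claims about $\zeta=\sum_i\xi_i$ follow, because $x^{\top}Px=0$.

Finally, $x_i'(1+\zeta)=x_i+\xi_i$, so
\[x_i'-x_i=\xi_i-x_i'\zeta=\xi_i-x_i\zeta-(x_i'-x_i)\zeta.\]
The first expression gives (iii). The second, with Cauchy--Schwarz, gives (ii). \qed

\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}
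In any bracket, a team outside $S$ at depth $d$ wins with probability in $[q^d,p^d]$, whatever $S$ does. The leaves of the caterpillar have depths $1,2,\dots,n-1,n-1$. Since $p^{n-1}-q^{n-1}\le\sum_{d\ge n}(p^d-q^d)$, the outsiders together lose at most
\[\sum_{d\ge1}(p^d-q^d)=\frac pq-\frac qp=\frac{8\eps}{1-4\eps^2}.\]

For the second claim, let $m:=\lceil\eps^{-2}\rceil\ge64$. While $N>m$, choose $g=\lfloor\sqrt N\rfloor$ teams uniformly and play all $\binom g2\le N-1$ matches among them. Once $N\le m$, run RDM.

In a round of the first kind, at most one chosen team survives, so $N-N'\ge g-1\ge\sqrt N/2$. The share of $S$ among the unchosen teams has expectation equal to its current share. The possible survivor changes this share by at most $2/N\le4(N-N')N^{-3/2}$. Hence these rounds together change the expected share of $S$ by at most
\[4\int_{m/2}^\infty x^{-3/2}dx=O(m^{-1/2}).\]
By Lemma~\ref{lem:late} and the bound $\varphi_\Lambda(x)-x\le\frac14\ln\Lambda$, the coalition then wins RDM with probability within $O(\eps\ln m)$ of its share. So with or without manipulation, $S$ wins with probability $|S|/n\pm O(\eps\ln(1/\eps))$. \qed

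\subsection{Proof of Lemma~\ref{lem:num}}\label{app:num}
Let $y:=pq\in[0,1/4]$. Summing the series gives
\[U_\ell=4-\frac{16}{\ell+1}+\frac{12(3/4)^\ell}{\ell+1},\qquad V_\ell=4-\frac{16}{\ell+1}+\Big(\frac34\Big)^{\ell-1}\Big(\frac9{\ell+1}-\frac\ell2\Big).\]
By the AM--GM inequality, $4-\frac{16}{\ell+1}\le\frac{\ell+1}4$.

For the second claim, note that $B_\ell+1/3\ge1+\ell/4$. If $\ell\le4$, then $U_\ell\le\ell/2\le1+\ell/4$. If $\ell\ge5$, the last term of $U_\ell$ is below $3/4$, so again $U_\ell\le1+\ell/4$.

For the first claim, $h_{\ell+1}=h_\ell-yh_{\ell-1}$, so $h_\ell$ is nonincreasing, with
\[h_1=h_2=1,\qquad h_3=1-y,\qquad h_4=1-2y,\qquad h_5=1-3y+y^2\le1-\tfrac{11}4y.\]
For $\ell\le6$ we obtain the following bounds, using $B_\ell-h_\ell\ge(\ell-1)/3$ for $3\le\ell\le6$:
\[\begin{array}{c|cccccc}
\ell&1&2&3&4&5&6\\\hline
V_\ell\le&0&1/6&27/64&4/5&4/3&4/3\\
B_\ell-h_\ell\ge&0&1/4&2/3&1&4/3&5/3
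\end{array}\]
For $\ell\ge7$, we have $V_\ell\le(\ell+1)/4$ and
\[B_\ell-h_\ell\ge\frac{\ell-1}3+y\Big(\frac{11}4-\frac\ell3\Big).\]
The right side is linear in $y$, and is at least $(\ell+1)/4$ at both $y=0$ and $y=1/4$. \qed

\end{document}
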